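# Lifetime of Hybrid Simulated Annealing on the Unbounded Likelihood of Continuous Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hybrid simulated annealing (HSA) trains a continuous hidden Markov model (HMM) by following each Cauchy perturbation with $k$ expectation–maximization (EM) iterations. The likelihood of such a model is unbounded, so there is no global optimum to converge to. We ask how long HSA keeps a correct model, and we show that the answer is governed by $k$. The data are $R$ independent sequences of fixed length from a correctly specified left-to-right HMM with distinct diagonal Gaussians. HSA starts near the true model, cools reciprocally, and uses no variance floor. As $R\to\infty$, the logarithm of the number of steps until the model is lost is $e^{\Theta(R)}$ for $k=0$, $R^{1+o(1)}$ for $k=1$, $(\log R)^{2+o(1)}$ for $k=2$, and $(\log R)^{1+o(1)}$ for every fixed $k\ge3$. For $k\ge1$, the model is lost through the collapse of a variance. The proof determines, up to lower-order factors, the probability that $k$ EM iterations degenerate from a Cauchy-perturbed start.

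**Index Terms**—Degeneracy, expectation–maximization (EM), hidden Markov model (HMM), hybrid simulated annealing (HSA), unbounded likelihood.

## I. INTRODUCTION

A classical speech recognizer represents each word by a left-to-right hidden Markov model (HMM) with Gaussian mixture outputs. The parameters are fitted by the expectation–maximization (EM) algorithm [2], which is a local method. Lee and Park [1] made the search global with hybrid simulated annealing (HSA). Each step perturbs all parameters by a Cauchy vector, as in fast annealing [3], applies a few EM iterations, and accepts or rejects the result by the Metropolis rule. They used one EM iteration per step on synthetic data and five on visual speech, and regarded this number as a tradeoff between convergence speed and running time.

The convergence theorems in [1], like related ones in [4] and [5], concern objectives with a finite optimum. The likelihood of a continuous HMM has none. It tends to infinity when a Gaussian shrinks onto one observation, as has long been known for mixtures [6]. A global search on this objective is therefore useful only until it finds the singularities.

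The singularities have been studied from two sides. On the statistical side, consistency can be restored by constraining the variances [7]. For univariate mixtures and sample size $R$, a floor as low as $\exp(-R^d)$ with $0<d<1$ suffices [8]. On the algorithmic side, Biernacki and Chrétien [9] showed that a singularity of a univariate mixture has a domain of attraction in which EM shrinks the variance extremely fast. Ingrassia and Rocci [10] treated multivariate mixtures. These results leave two gaps. First, they describe EM near a singularity of a fixed sample, and do not say how the chance of getting there scales with the sample size. Second, they do not say how long an unconstrained global search can be trusted.

In this paper, we answer both questions for HSA, assuming a correctly specified model of fixed size and a growing number of training sequences. First, we determine, up to lower-order factors, the probability that a Cauchy perturbation followed by $k$ EM iterations degenerates. Second, we determine the lifetime of a correct model to the same precision. There are four regimes, namely $k=0$, $k=1$, $k=2$ and $k\ge3$, and their exponents do not depend on the numbers of states, Gaussians or features. One EM iteration shortens the lifetime from doubly exponential to roughly exponential, and a second makes it quasi-polynomial. To our knowledge, these results are new even for ordinary Gaussian mixtures.

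Section II specifies the model and the algorithm. Section III states the results, and Section IV concludes. The proofs are in the Appendices.

## II. HSA FOR CONTINUOUS HMMS

### A. Model and Data

The HMM has $N$ states. It starts in state 1, moves from a state $i<N$ to $i$ or $i+1$, and stays in state $N$ once there. Each state emits from a mixture of $M$ Gaussians on $\mathbb R^D$ with diagonal covariances. A sequence has $K$ frames. We assume $NM\ge2$ and $K\ge N$. Ordinary mixtures are the case $N=K=1$.

The solution vector $\lambda\in\mathbb R^n$ lists the *probabilities* (transition probabilities and mixture coefficients), the means and the variances. Let $\Psi$ be the set of models whose probabilities and variances are positive.

A *path* $q$ is a sequence of $K$ Gaussians allowed by the topology. Write $p_\lambda(O,q)$ for the joint density of a sequence $O\in\mathbb R^{KD}$ and a path, and $p_\lambda(O)=\sum_qp_\lambda(O,q)$. The training sequences $O_1,\dots,O_R$ are drawn independently from a model $\lambda^*\in\Psi$ whose $NM$ Gaussians are distinct. The objective is
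$$L(\lambda)=\sum_{r=1}^R\log p_\lambda(O_r).$$

An EM iteration computes the posteriors $\gamma_r(q)=p_\lambda(O_r,q)/p_\lambda(O_r)$. From these it obtains, for each frame $i=(r,s)$, the posterior probability $\gamma_i(g)$ that Gaussian $g$ emitted it. The new means and variances of $g$ are those of the frames weighted by $\gamma_i(g)$. The new probabilities are ratios of expected counts. The result, $\mathrm{EM}(\lambda)$, satisfies $L(\mathrm{EM}(\lambda))\ge L(\lambda)$ [2].

### B. Algorithm

Fix $k\ge0$ and deterministic temperatures $0<T_t\le T_0$ such that
$$S_t=T_1+\dots+T_t\to\infty .$$
The reciprocal schedule $T_t=T_0/t$ of [1] gives $S_t=T_0\log t+O(1)$. Step $t$ has three parts.

*Step 1: Generation.* Put $y=x_{t-1}+\Delta$, where $\Delta$ has the Cauchy density
$$a_nT_t\,(\|\Delta\|^2+T_t^2)^{-(n+1)/2}.\tag{1}$$
If a probability or variance of $y$ is not positive, put $x_t=x_{t-1}$. Otherwise, renormalize the rows of probabilities to obtain $\bar y\in\Psi$.

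*Step 2: Local optimization.* Compute the candidate $z=\mathrm{EM}^k(\bar y)$.

*Step 3: Selection.* Put $x_t=z$ with probability $\min[1,e^{(L(z)-L(x_{t-1}))/T_t}]$, and $x_t=x_{t-1}$ otherwise.

This is the procedure of [1], with the convention that infeasible vectors are discarded. We do not impose the lower bound on displacements that is added for the first theorem of [1].

## III. LIFETIME OF A CORRECT MODEL

### A. Main Results

Let $d(\lambda)$ be the total variation distance between $p_\lambda$ and $p_{\lambda^*}$. Fix $\epsilon\in(0,1)$ so small that
$$G=\{\lambda\in\Psi: d(\lambda)\le\epsilon\}$$
is compact. Lemma 1 shows that every sufficiently small $\epsilon$ qualifies. Put $\delta=\epsilon^2/(32n)$.

A model is *regular* if its variances lie in $[e^{-\delta R},e^{\delta R}]$ and its means lie in $[-e^{\delta R},e^{\delta R}]$. Otherwise it is *degenerate*. The means and variances of an EM output are bounded by the range of the data, so such an output degenerates only through a variance below $e^{-\delta R}$.

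Define
$$H_1=R,\qquad H_2=(\log R)^2,\qquad H_k=\log R\quad(k\ge3).$$
The positive constants $c,C$ may depend on the model, $\epsilon$, $k$ and $T_0$, and may change from line to line. "With high probability" means with probability tending to one as $R\to\infty$.

*Theorem 1:* Let $\pi_k(x,T)$ be the probability, given the data, that Steps 1 and 2 produce a degenerate candidate from $x$ at temperature $T$. With high probability, for all $x\in G$ and $0<T\le T_0$,
$$e^{-CR}\le\frac{\pi_0(x,T)}T\le e^{-cR},\qquad
\frac{(\log H_k)^{-C}}{H_k}\le\frac{\pi_k(x,T)}T\le\frac{(\log H_k)^{C}}{H_k}\quad(k\ge1).$$

*Proof:* See Appendix II. ∎

The *lifetime* is $\tau=\min\{t:x_t\notin G\}$.

*Theorem 2:* Suppose that $x_0\in G$ and $L(x_0)\ge L(\lambda^*)-\delta R/2$. The point $x_0$ may depend on the data, and $x_0=\lambda^*$ is allowed. With high probability, the following hold.

1) If $k=0$, then $e^{cR}\le S_\tau\le e^{CR}$.
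2) If $k\ge1$, then $H_k(\log H_k)^{-C}\le S_\tau\le H_k(\log H_k)^C$, and $x_\tau$ has a variance below $e^{-\delta R}$.

*Proof:* See Appendix III. ∎

Table I gives the resulting lifetimes for the reciprocal schedule. At a constant temperature, the same entries describe $\tau$ itself.

**TABLE I. Lifetime Under Reciprocal Cooling**

| EM iterations per step | $\log\tau$ |
|---|---|
| $0$ | $e^{\Theta(R)}$ |
| $1$ | $R^{1+o(1)}$ |
| $2$ | $(\log R)^{2+o(1)}$ |
| any fixed $k\ge3$ | $(\log R)^{1+o(1)}$ |

Storing the best solution found so far makes the loss permanent. This holds without a good initial solution.

*Theorem 3:* Let $k\ge1$, and let $x_0\in\Psi$ satisfy $\|x_0\|\le\log R$. With high probability, for every $t$ with $S_t\ge H_k(\log R)^C$, the solution of largest likelihood among $x_0,\dots,x_t$ has a variance below $e^{-\delta R}$ and lies outside $G$.

*Proof:* See Appendix III. ∎

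### B. Role of the EM Iterations

The following informal picture explains the four regimes. Giving up a Gaussian costs order $R$ in log-likelihood, so a spike pays only if its variance is exponentially small in $R$. Without EM, the perturbation must produce this variance directly. At an isolated frame, one EM iteration turns a variance $v$ into roughly $\exp(-\text{gap}^2/v)$, so a variance near $1/R$ is enough.

With more iterations, no polynomially small variance is needed. A mean thrown a distance of order $\sqrt{\log R}$ beyond the data gives almost all its weight to one extreme frame. The first iteration moves the Gaussian onto that frame, and the next ones shrink it. From three iterations on, the main cost is that of the throw, and the exponent stops changing.

### C. Safeguards

The picture suggests that restricting the means alone already gives protection.

*Theorem 4:* In the setting of Theorem 2, let $k\ge1$.

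1) If degenerate candidates are discarded, then $S_\tau\ge e^{cR}$ with high probability.
2) Fix a bound larger than the absolute values of the true means. If every $y$ with a mean exceeding this bound in absolute value is discarded, then $S_\tau\ge R^c$ with high probability.

*Proof:* See Appendix III. ∎

## IV. CONCLUSION

For a correctly specified continuous HMM, the number of EM iterations in HSA determines how long a correct model survives. The two settings used in [1], one iteration and five, lie on opposite sides of the gap between roughly exponential and quasi-polynomial lifetime.

The results are asymptotic in $R$ and do not imply that the experiments in [1] degenerated. They concern perturbations applied to the variances themselves, and other parameterizations may give other exponents. We have not determined the exact lower-order factors, the behavior when EM is run to convergence, or the probability that HSA reaches $G$ from a poor start before it degenerates.

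## APPENDIX I
## PROPERTIES OF THE TRAINING DATA

Throughout, $R$ is large, $p^*=p_{\lambda^*}$, $L^*=L(\lambda^*)$, and
$$\ell=\log R,\qquad\omega=\log\ell,\qquad h=\omega/\sqrt\ell,\qquad X=C_0\sqrt\ell,$$
where $C_0$ is a large constant.

The first lemma is a relative of the consistency theorem in [8]. Its proof uses the standard bracketing method [11].

*Lemma 1:* The set $G$ is compact for all sufficiently small $\epsilon$. With high probability, every regular $\lambda$ satisfies $L(\lambda)\le L^*+R$, and every regular $\lambda\notin G$ satisfies $L(\lambda)\le L^*-\delta R$.

*Proof:* If the first claim fails, some sequence $\lambda_j$ leaves every compact subset of $\Psi$ while $d(\lambda_j)\to0$. Pass to a subsequence along which every entry converges in $[-\infty,\infty]$. A univariate Gaussian density tends to zero almost everywhere unless its mean has a finite limit and its variance has a finite positive limit.

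Hence $p^*$ is a combination of at most one Gaussian on $\mathbb R^{KD}$ per path. At least one path is missing, because every parameter occurs in some path. But $p^*$ has one Gaussian per path, all distinct and with positive weights. This contradicts the linear independence of distinct Gaussian densities [12].

Next, fix a small $\eta>0$. Approximate a regular $\lambda$ by a point $\lambda'$ of a deterministic grid, chosen as follows.

- The probabilities come from a fixed finite set and are at least $1/(1+\eta)$ times those of $\lambda$.
- Each variance $v'$ is a power of $1+\eta$ in $[(1+\eta)v,(1+\eta)^2v]$.
- Each mean $\mu'$ is the multiple of $\eta e^{-\delta R/2}$ nearest to $\mu$.

The grid needs at most $e^{2n\delta R}$ points. The ratio of the univariate densities with parameters $(\mu,v)$ and $(\mu',v')$ is at most
$$\sqrt{v'/v}\;\exp\frac{(\mu-\mu')^2}{2(v'-v)}\le(1+\eta)e^{\eta/2}.$$
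Thus $p_\lambda\le e^\delta p_{\lambda'}$ for small $\eta$. It follows that $L(\lambda)\le L(\lambda')+\delta R$ and $d(\lambda')\ge d(\lambda)-\delta$.

If $d(\lambda')\ge\epsilon/2$, then $\int\sqrt{p_{\lambda'}p^*}\le e^{-\epsilon^2/8}$, and Markov's inequality gives
$$\Pr\{L(\lambda')\ge L^*-2\delta R\}\le e^{\delta R-\epsilon^2R/8}.$$
For every $\lambda'$, it also gives $\Pr\{L(\lambda')\ge L^*+R/2\}\le e^{-R/2}$. A union bound over the grid finishes the proof. ∎

For a frame $i=(r,s)$, let $\xi_i$ be its first coordinate. Let $w_i$ be one plus the norm of the other $KD-1$ coordinates of $O_r$. Let $f$ be the sum of the first-coordinate densities of the true Gaussians. Let $u\asymp\sqrt\ell$ be the largest solution of $Rf(u)=\omega\sqrt\ell$, and put $\zeta_i=\sqrt\ell\,(u-\xi_i)$. Call frame $i$ *high* if $\zeta_i\le w_i$.

The length $h$ in the next lemma is the familiar scale of the largest gaps in a multivariate Gaussian sample [13].

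*Lemma 2:* With high probability, the following hold.

(D1) All sequences lie in $[-X,X]^{KD}$, and $\sum_re^{c\|O_r\|^2}\le CR$. Any two frames differ by at least $R^{-3}$ in every coordinate.

(D2) For every axis-parallel box, bounded or not, the fraction of sequences in it is within $R^{-1/3}$ of its probability.

(D3) Partition $\mathbb R^{KD}$ into cubes of side $\ell^{-1/2}$, and let $\#Z$ be the number of sequences in a cube $Z$. Every occupied cube $Z$ has two cubes $Z',Z''$ within distance $Ch$ such that $\#Z',\#Z''\ge\ell^{-C}\#Z$. The projections of $Z'$ and $Z''$ on every axis are at least $\ell^{-1/2}$ apart.

(D4) Each position $s\ge N$ has a frame with $\zeta_i\le0$ and $w_i\le2$. There are at most $\omega^2$ high frames. If $i$ is high and $j\ne i$, then $|\xi_i-\xi_j|\ge\omega^{-3}\ell^{-1/2}$. Moreover, $\sum_{\zeta_i\ge0}e^{-C\zeta_i}\le\omega^2$.

*Proof:* Property (D1) follows from Gaussian tails, the law of large numbers, and a union bound over pairs of frames. Property (D2) follows from the Vapnik–Chervonenkis inequality [14], by which the uniform deviation over boxes is $O(\sqrt{\ell/R})$ with high probability.

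For (D3), let $\nu(Z)$ be the expectation of $\#Z$. Only $O(\ell^{KD})$ cubes meet $[-2X,2X]^{KD}$. By Markov's and Chernoff's inequalities, with high probability all of them satisfy $\#Z\le\ell^{KD+1}\nu(Z)$, and those with $\nu(Z)\ge\ell$ satisfy $\#Z\ge\nu(Z)/2$. In this region $\|\nabla\log p^*\|\le C\sqrt\ell$, so $p^*$ changes by a bounded factor across adjacent cubes.

Let $O\in Z$ be a training sequence, so that $\nu(Z)\ge\ell^{-KD-1}$. Let $b$ be its Mahalanobis distance from the mean of the path that contributes most to $p^*(O)$. Then $p^*(O)\asymp e^{-b^2/2}$.

- If $b<\sqrt\ell$, put $O'=O$. Then $p^*(O')\ge cR^{-1/2}$.
- Otherwise, obtain $O'$ by moving $O$ toward that mean until $b$ has decreased by $(KD+3)h$. Then $p^*(O')\ge c\ell^{KD+3}p^*(O)$.

Let $Z'$ contain $O'$, and let $Z''$ be its translate by $2\ell^{-1/2}(1,\dots,1)$. Both cubes have $\nu\ge\max\{\ell,c\nu(Z)\}$. This proves (D3).

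For (D4), put $\psi(\zeta)=R\ell^{-1/2}f(u-\zeta/\sqrt\ell)$, so that $\psi(0)=\omega$. The function $f$ is bounded, $|(\log f)'|\le C\sqrt\ell$ on $[-u,u+1]$, and $(\log f)'\le-c\sqrt\ell$ beyond $u$. Hence
$$\psi(\zeta)\le\omega e^{C\zeta}\ \ (\zeta\ge0),\qquad\psi(\zeta)\le\omega e^{c\zeta}\ \ (\zeta\le0),\qquad\psi\ge c\omega\ \text{ on }[-1,0].$$
Every Gaussian can occur at a position $s\ge N$. Each sequence therefore supplies the frame required at $s$ with probability at least $c\omega/R$, which gives the first claim.

Given the hidden paths, all coordinates are independent, $\zeta_i$ has density at most $\psi/R$, and $w_i$ has Gaussian tails. So the number of high frames has expectation $O(\omega)$, and so does the last sum in (D4) for large $C$.

For the same reason, the expected number of pairs $i,j$ in different sequences with $i$ high and $|\zeta_i-\zeta_j|\le\omega^{-3}$ is $O(\omega^2\cdot\omega^{-3})$. Under (D1), such a pair within one sequence requires $\zeta_i,\zeta_j\le C\sqrt\ell$. The expected number of pairs of that kind is at most $e^{C\sqrt\ell}/R$. Markov's inequality completes the proof. ∎

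From now on, we fix data satisfying Lemmas 1 and 2. By (D1), $|L^*|\le CR$, and every EM output has means in $[-X,X]$ and variances at most $X^2$.

## APPENDIX II
## PROOF OF THEOREM 1

### A. Estimates for One EM Iteration

Let $Q$ be a nonempty set of paths. Consider the probabilities $a$, variances $v$ and means $\mu$ that are used by paths in $Q$. Define
$$B_Q(\lambda)=1+\max\{\log(1/a),\ |\log v|,\ \mu^2\},\qquad\Gamma_Q(\lambda)=\min_{q\in Q}\frac1R\sum_r\gamma_r(q).$$
We omit the subscript when $Q$ contains all paths. Also put $\Lambda(\lambda)=(\sqrt\ell+\max|\mu|)/\min v$, where the extrema are over all means and variances.

*Lemma 3:*

a) If $\Gamma_Q(\lambda)\ge R^{-1/4}$, then $B_Q(\mathrm{EM}(\lambda))\le C(1+\log(1/\Gamma_Q(\lambda)))$.

b) Suppose that $B_Q(\lambda)\le c\ell$, and that $Q$ has posterior probability at least $1/2$ for all but at most one sequence. Then $B_Q(\mathrm{EM}(\lambda))\le CB_Q(\lambda)$.

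c) Every variance of $\mathrm{EM}(\lambda)$ is at least $\ell^{-C}e^{-Ch\Lambda(\lambda)}$.

*Proof:* a) Write $\Gamma=\Gamma_Q(\lambda)$. Each probability used by $Q$ is reestimated as at least $\Gamma/K$. Each Gaussian used by $Q$ has total weight at least $R\Gamma$, and a single frame contributes at most one.

By (D2), at most $R\Gamma/2$ frames have a given coordinate in an interval of length $c\Gamma$. Hence each new variance is at least $c\Gamma^2$. Jensen's inequality and (D1) give $e^{c(\mu^2+v)}\le C/\Gamma$ for each new mean and variance.

b) Write $B=B_Q(\lambda)$. For $q\in Q$, consider the box of half-width $e^{-B}$ around the mean vector of $q$. On it, $p_\lambda(O,q)\ge e^{-CB}$ and $\sum_{q'\in Q}p_\lambda(O,q')\le e^{CB}$. Its probability under $p^*$ is at least $e^{-CB}$. For small $c$, (D2) therefore gives $\Gamma_Q(\lambda)\ge e^{-CB}\ge R^{-1/4}$. Now apply a).

c) On $[-X,X]^{KD}$, each $\log p_\lambda(O,q)$ is $C\Lambda$-Lipschitz in $O$. The same holds for the logarithm of the posterior weight of a Gaussian $g$ at any position where $g$ can occur.

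Some pair of a cube $Z$ and a position $s$ carries a fraction at least $\ell^{-C}$ of the total weight of $g$. By (D3), each of $(Z',s)$ and $(Z'',s)$ then carries a fraction at least $\ell^{-C}e^{-Ch\Lambda}$. In each coordinate, one of these two cubes is at distance at least $\ell^{-1/2}/2$ from the new mean. ∎

### B. Upper Bounds

Let $x\in G$. For a small constant $\rho_0$, the condition $\|\Delta\|\le\rho_0$ implies $B(\bar y)\le C$. The candidate is then regular by Lemma 3b.

Divide the remaining displacements into shells $\rho<\|\Delta\|\le2\rho$, where $\rho=2^j\rho_0$ and $j\ge0$. In such a shell, all entries of $y$ are $O(\rho)$. By (1), the probability of falling in the shell with a specified entry in a specified interval of length $b$ is at most
$$CT\rho^{-1}\min\{1,b/\rho\}.\tag{2}$$

For $k=0$, degeneracy requires $\rho\ge ce^{\delta R}$ or a variance in $(0,e^{-\delta R})$. Summing over the shells gives $\pi_0\le CTe^{-\delta R}$.

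Now let $k\ge1$, and suppose that the candidate is degenerate. Repeated use of Lemma 3b shows that $B(\bar y)$ and $B(\mathrm{EM}(\bar y))$ are both at least $c\ell$. With Lemma 3a, this gives a constant $c_1>0$ such that
$$B(\bar y)\ge c_1\ell,\qquad\Gamma(\bar y)\le R^{-c_1}.\tag{3}$$

Fix $\eta>0$ much smaller than $c_1$. A normalized probability below $R^{-\eta}$ comes from an entry of $y$ below $C\rho R^{-\eta}$. By (2), the event that some probability or variance of $\bar y$ lies outside $[R^{-\eta},R^\eta]$ therefore has probability at most
$$CTR^{-\eta}.\tag{4}$$
Outside this event, (3) forces a mean of absolute value at least $c\sqrt\ell$, and hence $\rho\ge c\sqrt\ell$. Let $v$ be the least variance of $\bar y$. In every shell, $\Lambda(\bar y)\le C(\sqrt\ell+\rho)/v$.

*Case $k=1$.* We do not use (4) here. Lemma 3c gives $h\Lambda(\bar y)\ge cR$, so $v\le Ch(\sqrt\ell+\rho)/R$. Summing (2) over all shells gives $\pi_1\le CT\omega/R$.

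*Case $k=2$.* Lemma 3c, applied to the second iteration, shows that $\mathrm{EM}(\bar y)$ has a variance at most $C\omega/R$. Applied to the first iteration, it then gives $h\Lambda(\bar y)\ge c\ell$. Outside the event in (4), we thus have $\rho\ge c\sqrt\ell$ and $v\le C\rho h/\ell$. Hence
$$\pi_2\le CTR^{-\eta}+CT\ell^{-1/2}h/\ell\le CT\omega/\ell^2 .$$

*Case $k\ge3$.* The unit cube contains at least $cR$ sequences. Outside the event in (4), every path has posterior probability at least $R^{-C\eta}e^{-C\rho^2/v}$ on this cube. For small $\eta$, (3) then gives $v\le C\rho^2/\ell$. Hence
$$\pi_k\le CTR^{-\eta}+CT\sum_{\rho\ge c\sqrt\ell}\rho^{-1}\min\{1,\rho/\ell\}\le CT\omega/\ell .$$

### C. Growth of a Spike

Let $g^*$ be the last Gaussian of state $N$, and let $Q$ now be the set of paths that avoid it. The *entry probability* is the mixture coefficient of $g^*$ if $M\ge2$, and the transition probability into state $N$ if $M=1$. The paths in $Q$ use every other Gaussian and every other probability that is not identically one.

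A position is *eligible* if some path visits $g^*$ there and nowhere else. A frame is eligible if its position is. Position $K$ is eligible, and every eligible position is at least $N$.

Fix an eligible high frame $i^*$. Let $E\ge\omega^2/2$ and $P\ge1$. An EM output $\lambda$ is an *$(E,P,U)$-spike* if it satisfies four conditions.

- The weights that produced it obey $\sum_{i\ne i^*}\gamma_i(g^*)\le e^{-E}\gamma_{i^*}(g^*)$.
- $B_Q(\lambda)=O(\sqrt\ell)$.
- The Gaussians other than $g^*$ have variances at least $1/P$.
- The entry probability is at least $e^{-U}$.

The self-reinforcement in the next lemma is the mechanism found in [9]. Here it is made uniform in the sample size.

*Lemma 4:* An $(E,P,U)$-spike $\lambda$ satisfies
$$L(\lambda)\ge E/3-U-C\ell PR.\tag{5}$$
If also $U\le\ell P$ and $e^{E/2}\ge\ell^5P$, then $\mathrm{EM}(\lambda)$ is an $(e^{E/2},R,C\ell P)$-spike.

*Proof:* Let $\theta\le e^{-E}$ be the fraction of the weight of $g^*$ that lies off $i^*$. By (D1), every variance $v$ of $g^*$ satisfies
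$$R^{-6}\theta(1-\theta)\le v\le4X^2\theta .$$
The corresponding mean is within $\sqrt{2v}$ of the coordinate of frame $i^*$. Thus the density of $g^*$ is at least $e^{E/3}$ at $i^*$, and at most $(R^6/\theta)^{D/2}$ everywhere.

By (D4), every other frame is at distance at least $1/\ell$ from the mean in the first coordinate. For a path that visits $g^*$ at such a frame, the product of all density factors of $g^*$ is therefore at most
$$(R^6/\theta)^{KD/2}\exp\!\big(-c/(\ell^3\theta)\big)\le\exp(-\ell^{-4}e^E).\tag{6}$$

In any $p_\lambda(O_r,q)$, the factors other than the density of $g^*$ and the entry probability have a product in $[e^{-C\ell P},e^{C\ell P}]$. For the sequence containing $i^*$, take a path that visits $g^*$ only at $i^*$. For all other sequences, take a path in $Q$. This gives (5).

Under the further assumptions, the same bounds show that the next weights satisfy
$$\gamma_{i^*}(g^*)\ge e^{-C\ell P},\qquad\gamma_i(g^*)\le\exp(C\ell P-\ell^{-4}e^E)\quad(i\ne i^*).$$
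Since $\ell^{-4}e^E\ge\ell Pe^{E/2}$, the first spike condition holds with $e^{E/2}$ in place of $E$. The new entry probability is at least $\gamma_{i^*}(g^*)/(RK)\ge e^{-C\ell P}$. Finally, Lemma 3b applies to $Q$ and gives $B_Q(\mathrm{EM}(\lambda))=O(\sqrt\ell)$. In particular, the other variances are at least $1/R$. ∎

### D. Lower Bounds

We construct sets $Y_k$ of feasible vectors of norm $O(X)$ such that
$$L(\mathrm{EM}^k(\bar y))>L^*+R\qquad(y\in Y_k)\tag{7}$$
and
$$\operatorname{vol}Y_0\ge e^{-CR},\qquad\operatorname{vol}Y_k\ge\frac{X^{n+1}}{H_k(\log H_k)^C}\quad(k\ge1).\tag{8}$$
By Lemma 1, (7) makes the candidate degenerate. From any $x\in G$, the density of $y$ on $Y_k$ is at least $cTX^{-n-1}$. So (7) and (8) prove the lower bounds.

Let $\mu$ and $1/\beta$ be the first mean and the first variance of $g^*$ in $y$. Put
$$F(\xi)=\sqrt{\beta/2\pi}\;e^{-\beta(\xi-\mu)^2/2}.$$

*Case $k=0$.* Take $1/\beta\in[e^{-bR},2e^{-bR}]$ and $|\mu-\xi_{(1,K)}|\le e^{-bR/2}$, and take all other entries in $[1,2]$. Use $g^*$ for frame $(1,K)$ and for no other frame. This gives $L(\bar y)\ge bR/2-CR$, where $C$ does not depend on $b$. A large constant $b$ yields (7) and (8).

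*Setup for $k\ge1$.* Take all entries other than $\mu$ and $1/\beta$ in $[X,2X]$. Let $p^\circ(O,q)$ be $p_{\bar y}(O,q)$ with all factors $F$ omitted. On $[-X,X]^{KD}$,
$$|\log p^\circ(O,q)|\le C\sqrt\ell,\qquad\|\nabla_O\log p^\circ(O,q)\|\le C.\tag{9}$$
Our choices will satisfy $F(\xi_i)\le1/R$ for all $i\ne i^*$. We claim that $\mathrm{EM}(\bar y)$ then has $B_Q=O(\sqrt\ell)$, and that its Gaussians other than $g^*$ have variances at least $c$.

Indeed, for all sequences but one, the paths outside $Q$ have posterior probability at most $e^{C\sqrt\ell}/R$. Thus $\Gamma_Q(\bar y)\ge e^{-C\sqrt\ell}$ by (9), and Lemma 3a gives the bound on $B_Q$.

For $g\ne g^*$ and the same sequences, $\gamma_{(r,s)}(g)$ is within $e^{C\sqrt\ell}/R$ of $\chi_s(O_r)$, where
$$\chi_s(O)=\sum_{q\in Q:\,q_s=g}p^\circ(O,q)\Big/\sum_{q\in Q}p^\circ(O,q).$$
Each $\chi_s$ either vanishes identically or has a $C$-Lipschitz logarithm. Put $\chi=\max_s\chi_s(0)\ge e^{-C\sqrt\ell}$. By (D1), the total weight of $g$ is at most $CR\chi$. By (D2), each of the cubes $[1,2]^{KD}$ and $[-2,-1]^{KD}$ carries weight at least $cR\chi$. This proves the claim.

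It remains to estimate the weights of $g^*$. Recall that the new entry probability is at least $\gamma_{i^*}(g^*)/(RK)$.

*Case $k=1$.* Let $i^*$ be a high frame at position $K$. Take $|\mu-\xi_{i^*}|\le1/(10\ell)$ and $\beta\in[R\ell^5,2R\ell^5]$. Put $J=\beta/\ell^2\ge R\ell^3$. By (D4), $|\mu-\xi_i|\ge9/(10\ell)$ for $i\ne i^*$. With (9), this gives
$$\gamma_{i^*}(g^*)\ge e^{-J/200-C\ell},\qquad\gamma_i(g^*)\le e^{-2J/5+C\ell}\quad(i\ne i^*).$$
So $\mathrm{EM}(\bar y)$ is a $(J/3,\ell,J/100)$-spike, and (5) gives (7). The volume of $Y_1$ is $X^{n-2}/(10R\ell^6)$, which gives (8).

*Case $k\ge2$.* Put $\alpha=12\ell$ if $k=2$, and $\alpha=\omega^2$ if $k\ge3$. Let $A=\alpha\omega^8$. Take $\mu\in[10X,11X]$ and $\beta\in[A,2A]$.

For an eligible frame $i=(r,s)$, define
$$W_i=F(\xi_i)\,\Phi_s(O_r),\qquad\Phi_s(O)=\frac{\sum_{q\text{ visits }g^*\text{ exactly at }s}p^\circ(O,q)}{\sum_{q\in Q}p^\circ(O,q)} .$$
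The function $\Phi_s$ does not depend on $\beta$. By (9), $\log\Phi_s$ is $C$-Lipschitz and of size $O(\sqrt\ell)$.

For distinct eligible high frames $i$ and $j$, the quantity $\log(W_i/W_j)$ is affine in $\beta$. Its slope has absolute value at least $9X|\xi_i-\xi_j|\ge c\omega^{-3}$. For each choice of the other entries, remove those $\beta$ for which some such pair has $|\log(W_i/W_j)|<\alpha$. There are at most $\omega^4$ pairs, so the removed set has length at most $C\alpha\omega^7=o(A)$.

The remaining values of $1/\beta$ have total length at least $1/(8A)$. This defines $Y_k$ and gives $\operatorname{vol}Y_k\ge X^{n-1}/(8A)$, which implies (8).

Let $y\in Y_k$, and let $i^*$ maximize $W_i$ among the eligible high frames. There are three other sources of weight for $g^*$.

1) The other eligible high frames have $\sum W_i\le\omega^2e^{-\alpha}W_{i^*}$.

2) Let $i$ be eligible but not high, so that $\zeta_i>w_i\ge1$. By (D4), there is a frame $j$ at the same position with $\zeta_j\le0$ and $w_j\le2$. This frame is high, and $\xi_j-\xi_i\ge\zeta_i/\sqrt\ell$. Therefore
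$$\log(W_i/W_j)\le-9AX(\xi_j-\xi_i)+C(\xi_j-\xi_i+w_i)\le-cA\zeta_i .$$
By the last part of (D4), these frames have $\sum W_i\le\omega^2e^{-cA}W_{i^*}$.

3) All frames satisfy $9X\le\mu-\xi_i\le12X$, and $2\cdot9^2>12^2$. Hence, over the frames, $\max F\le e^{-cA\ell}$ and $(\max F)^2\le e^{-cA\ell}\min F$. By (9), the paths with two or more visits to $g^*$ contribute total weight at most $e^{-cA\ell}W_{i^*}$.

Single-visit paths contribute at most $W_i$ to $\gamma_i(g^*)$. Also, $\gamma_{i^*}(g^*)\ge W_{i^*}/2\ge e^{-CA\ell}$. It follows that $\mathrm{EM}(\bar y)$ is an $(\alpha/2,\ell^2,\ell^3)$-spike. By Lemma 4, $\mathrm{EM}^2(\bar y)$ is an $(e^{\alpha/4},R,C\ell^3)$-spike.

For $k=2$, we have $e^{\alpha/4}=R^3$, and (5) gives (7). For $k\ge3$, we have $e^{\alpha/4}\ge\ell^2$, so Lemma 4 applies again. It shows that $\mathrm{EM}^3(\bar y)$ is an $(E,R,C\ell R)$-spike with $E\ge R^3$. Then (5) gives (7) for $k=3$, and the monotonicity of EM gives it for larger $k$. ∎

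## APPENDIX III
## PROOFS OF THEOREMS 2–4

### A. Proof of Theorem 2

We first show that HSA is very unlikely to leave $G$ through regular models. For a small constant $\kappa\le1/(2T_0)$, put
$$V(x)=e^{\kappa(L^*-L(x))},\qquad V_0=e^{\kappa\delta R/2}.$$
Consider one step from $x\in G$ at temperature $T$. A candidate whose log-likelihood is lower by $b>0$ raises $V$ in expectation by
$$V(x)\,e^{-b/T}(e^{\kappa b}-1)\le V(x)\,\kappa b\,e^{-b/(2T)}\le\kappa TV(x).$$

Near $\lambda^*$, the gradient of $y\mapsto L(\bar y)$ has norm at most $C\sum_r(1+\|O_r\|^2)\le CR$. So $L(\bar y)\ge L^*-\delta R/4$ on a fixed ball around $\lambda^*$, and EM preserves this inequality. The ball is hit with probability at least $c_2T$ for some constant $c_2>0$.

If $V(x)\ge V_0$, a candidate from this ball is accepted and reduces $V$ by at least half. Choose $\kappa\le c_2/2$. The expected change of $V$ is then nonpositive when $V(x)\ge V_0$, and at most $\kappa TV_0$ otherwise. Since $V(x_0)\le V_0$,
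$$\mathbb E\,V(x_{\min\{t,\tau\}})\le V_0(1+\kappa S_t).$$
If $x_\tau$ is regular, Lemma 1 gives $V(x_\tau)\ge V_0^2$. Therefore
$$\Pr\{\tau\le t,\ x_\tau\text{ regular}\}\le(1+\kappa S_t)\,e^{-\kappa\delta R/2}.\tag{10}$$

Let $r_k^+$ be the upper bound on $\pi_k/T$ in Theorem 1. A union bound gives
$$\Pr\{\tau\le t,\ x_\tau\text{ degenerate}\}\le r_k^+S_t.\tag{11}$$

Let $r_k^-$ be the lower bound in Theorem 1. Its proof shows that step $t$ from any $x\in G$ hits $Y_k$ with probability at least $r_k^-T_t$. Every $x\in G$ is regular, so $L(x)\le L^*+R$. By (7), the resulting candidate is accepted and lies outside $G$. Thus
$$\Pr\{\tau>t\}\le\exp(-r_k^-S_t).\tag{12}$$

The increments of $S_t$ are at most $T_0$. So (10) and (11) give the lower bounds on $S_\tau$, and (12) gives the upper bounds, after adjusting $c$ and $C$. For $k\ge1$, the upper bound is polynomial in $R$, and (10) tends to zero over that whole range. Hence, with high probability, $x_\tau$ is a degenerate EM output. ∎

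### B. Proof of Theorem 3

Every iterate is either $x_0$ or an EM output, so it has norm $O(\ell)$. By (1) and (8), step $t$ hits $Y_k$ with conditional probability at least $T_t/(H_k\ell^{C})$. With high probability, a hit therefore occurs by the time $S_t$ reaches $H_k\ell^{C+1}$.

At that step, either the candidate is accepted or the current solution has an even larger likelihood. By (7), the best log-likelihood exceeds $L^*+R$ from then on. By Lemma 1, the best solution is then degenerate, and so lies outside $G$. Since its norm is $O(\ell)$, it has a variance below $e^{-\delta R}$. ∎

### C. Proof of Theorem 4

By Lemma 3b, candidates from a sufficiently small ball around $\lambda^*$ are regular. Neither rule discards them, so (10) remains valid.

Under the first rule, no degenerate candidate is accepted, and (10) proves part 1. Under the second rule, the means of $\bar y$ are bounded. By (3), a degenerate candidate then requires the event in (4). So (11) holds with $CR^{-\eta}$ in place of $r_k^+$. Together with (10), this proves part 2. ∎
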